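# Two-Sided Limits and Power Loss in Leave-Pair-Out Random-Integration Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-dimensional mean test can learn a direction without a training split by refitting it for every held-out pair of observations. The resulting score has null mean zero and can be calibrated exactly. We ask which data sets it rejects. In the diagonal Gaussian experiment with $N$ paired differences and $q$ supplied coordinates, the learned part of the score equals $R-(2q-1)+(q-1)(q-2)/R$, where $R$ is the ordinary chi-square statistic. The error has order $N^{-1/2}$ uniformly in the dimension. For $q\ge3$ the test therefore also rejects when the two sample means are unusually close. Its limit is inadmissible at every level and biased at small levels.

Related losses hold for whole classes of learners. At each fixed $N\ge8$, coordinatewise learners do no better than a two-sided normal test against diffuse high-dimensional signals. Scale-free learners that beat chance give $p$-values of order at least $N^{-q/2}$ against fixed alternatives below an explicit threshold, which is sharp for the mean axis. For arbitrary learners, a finite-sample inequality trades alignment with the sample mean against local efficiency at the worst level.

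## 1. Introduction

Gene-set comparisons often involve far more measurements than subjects. When Wang (2026) analyzes the leukemia data of Golub et al. (1999), each supplied set has more than 150 probes and the training cohort yields 11 pairs. Few observations can be spared for learning a projection. Wang therefore introduces a leave-pair-out (LPO) score, in which each cross-product of two observations receives a weight fitted to all the others. The score has null mean zero, and refitting it on simulated data gives an exact test.

Its power is less satisfactory. With 40 pairs and five supplied coordinates, Wang reports power 73.4% for the learned rank-one score and 85.0% for a score that learns no direction. The gap persists when the covariance is known, although every fit uses 38 of the 40 pairs. That paper does not determine whether such a loss is shared by other learners. A more basic question comes first: on which data sets is the LPO score large?

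For unlearned weights the answer is familiar. The statistics of Bai and Saranadasa (1996) and Chen and Qin (2010) are centered squared lengths of the mean difference. So is the random-integration statistic of Jiang et al. (2024), in a weighted norm. Park and Ayyala (2013) omit each pair when estimating coordinate variances, but fit no direction. Liu et al. (2024) and Kim and Ramdas (2024) learn a direction from a separate or earlier part of the sample, which allows the analysis to condition on the fit.

Overlapping fits behave differently. Lei (2025) reviews normal approximations under stability conditions. He and Yan (2026) obtain non-normal limits for cross-fitted heterogeneity tests with a fixed number of folds. They observe a long left tail, caused by negative dependence between a fold and its training data when the overall moment is small. The same dependence matters here, but an LPO term has two held-out factors, and their negative signs cancel.

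Our tools are classical. Leave-one-out cross-validation is closely related to unbiased risk estimation (Stone, 1977; Stein, 1981; Efron, 2004; Adusumilli, Kasy and Wilson, 2026). Nualart and Pardoux (1988) approximate the Gaussian divergence, or Skorokhod integral, by sums whose coefficients omit their own increments. We use the second-order divergence and its standard variance bound (Nualart, 2006). We know of no earlier power analysis of an LPO mean test with a learned direction.

The main result represents Wang's score, including its estimated variances, as an explicit function of chi-square statistics, with an error bound free of the dimension. The learned part is U-shaped. With five coordinates and level 0.05, the limiting rank-one test spends 59% of its level on samples whose means are *too close together*. At level 0.001, its power against the signal in the experiment above is smaller than its level.

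Three further results concern other learners. The first covers coordinatewise rules, including thresholding, at a fixed sample size. The second gives zero Bahadur slope for rules that use only the direction of the training $t$ statistics. The third is a finite-sample bound for every positive-semidefinite fitted weight.

Section 2 defines the scores, and Section 3 gives the representation. Section 4 treats power and efficiency. Section 5 compares the limits with Wang's simulations, and Section 6 discusses scope. Proofs are in the appendices.

## 2. Model and fitted scores

Let the paired differences $Z_1,\dots,Z_N$ be independent $N_p(\delta,\Sigma)$ vectors, with $\Sigma$ positive diagonal. The null hypothesis is $\delta=0$. Fix a set $J$ of $q$ coordinates. The scores below are invariant under positive coordinate scaling, so we take $\Sigma=I_p$ and put
$$
\theta=\sqrt N\,\delta,\qquad y=\sqrt N\,\bar Z,\qquad R=\|y_J\|^2,\qquad \Lambda=\|\theta_J\|^2 .
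$$
Then $y\sim N_p(\theta,I_p)$ and $R\sim\chi^2_q(\Lambda)$.

For $i\ne j$, let $D_{ij}$ be the diagonal sample covariance of the other $N-2$ differences, with divisor $N-3$. Let $t_{ij}\in\mathbb R^q$ contain their one-sample $t$ statistics on $J$. A learner turns these training data into a unit vector $v_{ij}=v_{ji}\in\mathbb R^q$. Wang uses the *mean axis* $v_{ij}=t_{ij}/\|t_{ij}\|$. The LPO score is $T=bB+\eta A$, where
$$
B=\frac1{N-1}\sum_{i\ne j}Z_i^\top D_{ij}^{-1}Z_j,\qquad
A=\frac1{N-1}\sum_{i\ne j}Z_{i,J}^\top V_{ij}Z_{j,J},
\tag{2.1}
$$
and $V_{ij}=D_{ij,J}^{-1/2}v_{ij}v_{ij}^\top D_{ij,J}^{-1/2}$. We allow $b\ge0$ and $\eta>0$. Wang's rank-only score is the case $b=0$, and the subspace baseline is the case $p=q$.

The *ideal* test based on a statistic rejects above its exact null $(1-\alpha)$-quantile. The *finite-reference* test adds $L$ independent null copies and rejects when the observed rank from the top is at most $\alpha(L+1)$. Neither calibration of $T$ requires $\Sigma$.

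An exact identity shows how learning enters the score. Write $u=y_J/\|y_J\|$, and let $\bar V$ be the average of the $V_{ij}$.

**Proposition 2.1 (A finite-sample identity).** *Define $A$ by (2.1), using any symmetric matrices $V_{ij}$ that are computed without $Z_i,Z_j$ and are square integrable under the null. If $\phi$ has a Lipschitz derivative on $[0,\infty)$, then*
$$
\mathbb E_0\{A\,\phi(R)\}=\mathbb E_0\{2\phi'(R)\operatorname{tr}\bar V+4R\,\phi''(R)\,u^\top\bar Vu\}.
\tag{2.2}
$$

For weights of unit trace, $\operatorname{Cov}_0(A,R)=2$ however accurate the learner is. Alignment with the sample mean appears only through $\phi''$. It adds curvature to the regression of $A$ on $R$ and leaves the linear trend unchanged.

## 3. A dimension-free representation

For a symmetric matrix field $V$ on $\mathbb R^q$, the second-order Gaussian divergence is
$$
\mathcal DV(x)=\sum_{k,l}(x_k-\partial_k)(x_l-\partial_l)V_{kl}(x)
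=x^\top Vx-\operatorname{tr}V-2x^\top\operatorname{div}V+\operatorname{div}\operatorname{div}V .
$$
The mean-axis field $V(x)=xx^\top/\|x\|^2$ has $\operatorname{div}V=(q-1)x/\|x\|^2$. Away from the origin, $\mathcal DV(x)=f_q(\|x\|^2)$, where
$$
f_q(r)=r-(2q-1)+\frac{(q-1)(q-2)}r=\frac{(r-q)^2+r-3q+2}{r}.
\tag{3.1}
$$

**Theorem 3.1 (Representation of the LPO score).** *Use the mean axis. For every $K,\varepsilon>0$ there are $C$ and $N_0$, depending only on $K$ and $\varepsilon$, such that*
$$
\Pr_\theta\left\{|A-f_q(R)|+\frac{|B-(\|y\|^2-p)|}{\sqrt p}>\frac C{\sqrt N}\right\}\le\varepsilon
$$
*whenever $N\ge N_0$, $1\le q\le p$, $\Lambda\le K\sqrt q$ and $\|\theta\|^2\le K\sqrt p$.*

The signal bounds cover the usual detection scale of a quadratic test. No relation between $N$ and the dimensions is assumed. Put
$$
T_\infty=b(\|y\|^2-p)+\eta f_q(R).
$$

**Corollary 3.2 (Power transfer).** *Fix $K$, $\alpha$ and either calibration, with $L$ fixed in the finite-reference case. As $N\to\infty$, the difference between the powers of the tests based on $T$ and $T_\infty$ tends to zero. The convergence is uniform over $b\ge0$, $\eta>0$ and the dimensions and signals of Theorem 3.1.*

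The pole in (3.1) has a simple source. If $\bar Z=0$, the training mean for the pair $(i,j)$ is $-(Z_i+Z_j)/(N-2)$. Both held-out observations tend to project negatively on this direction, so their product tends to be positive. Each term is centered given its own training sample, yet the terms become large together when the overall mean is small.

## 4. Power and efficiency

We begin with the limiting test for the mean axis and then turn to classes of learners.

### 4.1 The limiting test is two-sided

Put $m_q=(q-1)(q-2)$ and $c_q=1/\{2^{q/2}\Gamma(q/2+1)\}$. Let $\pi_\alpha(\theta)$ be the power of the ideal test based on $T_\infty$.

**Theorem 4.1 (Inadmissibility and bias).** *In parts (a)–(c), fix $3\le q\le p$, $b\ge0$ and $\eta>0$.*

*(a) At every level, another test based on $y$ has the same power when $\Lambda=0$ and strictly greater power when $\Lambda>0$. If $b=0$ or $p=q$, the test based on $T_\infty$ accepts exactly when $r_-\le R\le r_+$, where $r_-r_+=\eta m_q/(b+\eta)$. The dominating test is then the upper-tail test based on $R$.*

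*(b) For every fixed $\theta$,*
$$
\lim_{\alpha\downarrow0}\ \pi_\alpha(\theta)/\alpha=e^{-\Lambda/2}.
$$

*(c) Let $\theta$ be supported on $J$, and put*
$$
\Lambda_\alpha=\frac{\eta m_q}{b+\eta}\left(\frac{c_q}\alpha\right)^{2/q}.
$$
*If $\alpha\downarrow0$ and $\Lambda/\Lambda_\alpha\to\lambda\in(0,\infty)$, the power tends to zero for $\lambda<1$ and to one for $\lambda>1$.*

*(d) Suppose instead that $p=q\to\infty$, $\Lambda/\sqrt{2q}\to\mu$ and $b\sqrt q/\eta\to\beta<\infty$. At a fixed level, the power tends to that of the test rejecting for large $|X+\beta/\sqrt8|$, where $X\sim N(\mu,1)$.*

The limit in (b) is the worst possible. If $\theta$ is supported on $J$, any size-$\alpha$ test unchanged by $y\mapsto-y$ has power at least $e^{-\Lambda/2}\alpha$, because the symmetrized likelihood ratio is $e^{-\Lambda/2}\cosh(\theta^\top y)$. In (c), the chi-square test needs only $\Lambda\sim2\log(1/\alpha)$.

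By Corollary 3.2, for each $\theta$ with $\Lambda>0$ and each sufficiently small $\alpha$, the ideal LPO test has power below $\alpha$ for all large $N$. A positive baseline does not prevent this.

### 4.2 Coordinatewise learners at a fixed sample size

Call a learner *coordinatewise* if $v_{ij}$ is proportional to $(h(t_{ij,k}))_{k\in J}$, where $h$ is a fixed odd measurable function. We require that $th(t)\ge0$, that $|h(t)|\le C(1+|t|)$, and that $h$ is not almost everywhere zero. If all entries vanish, use any fixed axis. Examples are the mean axis, the sign vector, and soft or hard thresholding. Let $z_\alpha$ denote the upper normal $\alpha$-quantile.

**Theorem 4.2 (A fixed-budget power bound).** *Fix $N\ge8$ and a coordinatewise learner, and take $b=0$. Let $q\to\infty$ with $\Lambda/\sqrt{2q}\to\mu$ and $\max_{k\in J}|\theta_k|\to0$. Under either calibration, the power converges to a limit no larger than*
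$$
\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2})=\alpha+O(\mu^2).
$$

Along the same sequence, Wang's bounded quadratic has ideal limiting power $\Phi\{\mu\sqrt{(N-1)/(N+2)}-z_\alpha\}$. Its gain over the level is linear in $\mu$. No coordinatewise learner achieves a linear gain at any fixed $N\ge8$.

### 4.3 A floor for the $p$-value of scale-free learners

At finite $N$ the pole in (3.1) is truncated at a height of order $N$. This is also the size of the score under a fixed alternative, so the two compete.

Call a learner *scale-free* if $v_{ij}=v(t_{ij})$ and $\Pi(x)=v(x)v(x)^\top$ is constant along rays and continuous at almost every $x$. Define its *gain* by
$$
g=\mathbb E\{v(Z)^\top Z\}^2,\qquad Z\sim N_q(0,I_q).
$$
A fixed axis has $g=1$, the mean axis has $g=q$, and the largest-coordinate rule has $g=\mathbb E\max_kZ_k^2$. Also put
$$
\Psi(\lambda)=\frac{q-1}2\left(1-\mathbb E\frac{2Q}{2Q+q-2}\right),\qquad Q\sim\operatorname{Poisson}(\lambda),
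$$
with $0/0=0$. For $q\ge2$ this function decreases strictly from $(q-1)/2$ to zero. Let $\hat p$ be the exact null probability of a score at least as large as the observed $T$.

**Theorem 4.3 (Polynomial $p$-values at fixed alternatives).** *Fix $2\le q\le p$, $b\ge0$, $\eta>0$ and a scale-free learner. Fix $\delta$ such that $\delta_J\ne0$ is a continuity point of $\Pi$. Put $\tau=b\|\delta\|^2+\eta\,\delta_J^\top\Pi(\delta_J)\delta_J$, and let $N\to\infty$.*

*(a) If $\tau<\eta(g-1)/2$, then $\Pr(\hat p\ge cN^{-q/2})\to1$ for some $c>0$.*

*(b) For the mean axis, both the rate and the threshold are sharp. If $\tau<\eta(q-1)/2$, then*
$$
N^{q/2}\,\hat p\ \longrightarrow\ \frac{\{2\Psi^{-1}(\tau/\eta)\}^{q/2}}{\Gamma(q/2+1)}\qquad\text{in probability.}
$$
*If $\tau>\eta(q-1)/2$, then $\Pr(\hat p\le e^{-cN})\to1$ for some $c>0$.*

The sum of squared $t$ statistics has an exponentially small $p$-value at every such alternative. Relative to it, each scale-free learner with $g>1$ has Bahadur efficiency zero at all sufficiently small signals covered by the theorem. For the rank-only mean-axis score the affected range is $\|\delta_J\|^2<(q-1)/2$. When $q$ is large, this includes effects of nearly 0.7 standard deviations in every coordinate.

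### 4.4 A finite-sample bound for every learner

Now let the $V_{ij}$ in Proposition 2.1 be arbitrary positive-semidefinite matrices with $\mathbb E_0\operatorname{tr}\bar V>0$. They may use all the training data and the true covariance.

Average the power of a rejection event $E$ over signals $\theta$ that are uniform on the sphere of radius $\sqrt\Lambda$ in the coordinates $J$. The derivative of this average at $\Lambda=0$ is $\operatorname{Cov}_0(1_E,R)/(2q)$. At a given size it is largest for the upper-tail event $E^*$ of $R$. Define the worst-level local efficiency of $A$ by
$$
e_*=\inf_t\frac{\operatorname{Cov}_0(1_{E_t},R)}{\operatorname{Cov}_0(1_{E_t^*},R)},\qquad E_t=\{A>t\},
$$
where $t$ ranges over the cutoffs with $0<\Pr_0(E_t)<1$. Measure alignment with the sample mean by
$$
\kappa(r_1,r_2)=\frac{\mathbb E_0\bigl(u^\top\bar Vu\,1\{r_1\le R\le r_2\}\bigr)}{\mathbb E_0\operatorname{tr}\bar V},\qquad \kappa=\kappa(0,\infty).
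$$
A fixed weight has $\kappa=1/q$. The mean axis with known variances has $\kappa\to1-2/N$ as $q\to\infty$.

**Theorem 4.4 (Alignment versus efficiency).** *For every $N$, $q$, learner and $0<r_1<r_2<\infty$,*
$$
e_*\,\kappa(r_1,r_2)\le\tfrac12\log(r_2/r_1).
\tag{4.1}
$$
*In particular, if the weights have unit trace and $\kappa>0$, then*
$$
e_*\le\frac5\kappa\sqrt{\frac{\log(4/\kappa)}q}.
$$

Thus any learner whose mean squared cosine with the sample mean stays bounded away from zero has local efficiency at most $O(q^{-1/2})$ at some level. The next result marks the limits of this statement.

**Proposition 4.5 (Scope of the bound).** *Suppose $\Sigma$ is known. There is an absolute $c>0$ such that, for each $q\ge2$, unit-trace weights of both the following kinds exist. Limits are under the null as $N\to\infty$.*

*(a) $A$ converges in $L^2$ to a strictly increasing function of $R$, and $\lim\kappa(q,q+\sqrt q)\ge c/\sqrt q$. Conversely, $L^2$ convergence to an increasing function of $R$ forces $\limsup\kappa(q,q+\sqrt q)\le1/(2\sqrt q)$.*

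*(b) $A$ converges in probability to a strictly increasing function of $R$, and $\lim\kappa\ge c$.*

Part (a) identifies $q^{-1/2}$ as the largest order of alignment, on this central range of $R$, that is compatible with a monotone $L^2$ limit. Part (b) shows that the inefficient level in Theorem 4.4 can drift toward zero or one as $N$ grows. The infimum over levels therefore cannot be replaced by a fixed level.

## 5. Numerical comparisons

For $q=5$, the limiting power can be evaluated from
$$
\Pr\{\chi_5^2(\lambda^2)>r^2\}=\Phi(\lambda-r)+\Phi(-\lambda-r)
+\frac{\lambda^2-1}{\lambda^3}(\varphi_--\varphi_+)+\frac r{\lambda^2}(\varphi_-+\varphi_+),
$$
where $\varphi_\pm$ is the standard normal density at $r\pm\lambda$. Table 1 uses $b=0$ and the signal strength $\Lambda=16$ of Wang's ablation. No new simulations were run.

**Table 1.** The limiting rank-only test and the chi-square test, with $q=5$ and $\Lambda=16$. Entries are rounded.

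| Level | Acceptance interval for $R$ | Share of level in lower tail | LPO power | Chi-square power |
|---|---|---|---|---|
| 0.05 | [0.90, 13.35] | 59% | 80.9% | 89.0% |
| 0.01 | [0.54, 22.1] | 95% | 40.5% | 73.5% |
| 0.001 | [0.21, 57.1] | 100% | 0.07% | 47.8% |

At level 0.05 the limiting loss is 8.1 percentage points. With $N=40$, $p=300$ and $L=199$, Wang's corresponding losses are 11.6 points with estimated variances and 10.8 points with known variances. Most of this deficit would therefore remain with unlimited observations and references at the same $\Lambda$.

Wang's common-panel experiment has $p=q=60$, $b=1$ and $\eta=\sqrt{60}$. The limiting 5% test accepts when approximately $37.6\le R\le80.6$, whereas the chi-square cutoff is 79.1. A two-moment approximation to the noncentral law gives a loss of about 3.9 points at $\Lambda=16$. The four simulated losses relative to the quadratic test range from 3.58 to 4.13 points.

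## 6. Discussion

Leaving out each pair centers the score, and joint regeneration controls its level. Both of Wang's guarantees stand. They do not ensure that the score increases with the evidence against the null. For the mean axis it fails to do so, and the limiting test is improved by moving the lower rejection region to the upper tail. For the rank-only and subspace-baseline scores, this returns the classical quadratic test.

The results for other learners have different scopes. Theorem 4.2 holds at every level and a fixed budget, but concerns diffuse signals and the score without a baseline. Theorem 4.3 allows a baseline and sparse signals, but fixes the dimension. Theorem 4.4 places essentially no restriction on the learner, but does not locate the inefficient level.

The constants in Theorem 3.1 are not explicit, so that theorem does not certify the approximation at $N=40$. All the results assume independent Gaussian coordinates. They make no claim about the correlated leukemia data, where Wang's implementation also uses a variance floor.

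## Appendix A. Proofs for the representation

### A.1 Proof of Proposition 2.1

Put $F(y_J)=\phi(\|y_J\|^2)$. Its Hessian is $2\phi'(R)I_q+4R\phi''(R)uu^\top$ almost everywhere. Condition on the observations other than $Z_i,Z_j$, and integrate by parts once in each of these two vectors. Each differentiation contributes a factor $N^{-1/2}$, so
$$
\mathbb E_0\{Z_{i,J}^\top V_{ij}Z_{j,J}\,F(y_J)\}=N^{-1}\mathbb E_0\operatorname{tr}\{V_{ij}\nabla^2F(y_J)\}.
$$
Sum over the $N(N-1)$ ordered pairs and divide by $N-1$. ∎

### A.2 A divergence bound for LPO sums

In Sections A.2 and A.3 we take $p=q$. This loses nothing, because the mean-axis score $A$ involves only the coordinates in $J$, and $B$ does not involve $J$.

Stack the observations into a vector $z\sim N(z_0,I)$, whose mean has $N$ blocks equal to $\theta/\sqrt N$. For a scalar, vector or matrix function of $z$, put
$$
\|f\|_{(s)}=\sum_{l=0}^2\bigl(\mathbb E|\nabla^lf|^s\bigr)^{1/s},
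$$
where $|\cdot|$ is the Euclidean norm of the whole array.

The adjoint of $\partial_a$ is $\partial_a^\dagger=z_a-z_{0a}-\partial_a$. For functions with two square-integrable weak derivatives, the standard divergence inequalities are
$$
\begin{aligned}
\mathbb E\Bigl(\sum_a\partial_a^\dagger f_a\Bigr)^2&\le\mathbb E|f|^2+\mathbb E|\nabla f|^2,\\
\mathbb E\Bigl(\sum_{a,c}\partial_a^\dagger\partial_c^\dagger F_{ac}\Bigr)^2&\le2\mathbb E|F|^2+4\mathbb E|\nabla F|^2+\mathbb E|\nabla^2F|^2 .
\end{aligned}
$$
For polynomials they follow from $\partial_a\partial_c^\dagger=\partial_c^\dagger\partial_a+1\{a=c\}$ and Cauchy–Schwarz. They extend by density.

Let $\mathcal D_z$ be the operator $\mathcal D$ in the variable $z$. Since $z_a-\partial_a=\partial_a^\dagger+z_{0a}$, every symmetric field $F$ satisfies
$$
\|\mathcal D_zF\|_{L^2}\le2\|F\|_{(2)}+2\|Fz_0\|_{(2)}+\|z_0^\top Fz_0\|_{L^2}.
\tag{A.1}
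$$

**Lemma A.1.** *Let $W_{ij}=W_{ji}$ be symmetric matrices computed without $Z_i,Z_j$, and let $W=W(y)$ be symmetric. Assume that all have two square-integrable weak derivatives, and put $\Delta_{ij}=W_{ij}-W$. For an absolute constant $C$,*
$$
\Bigl\|\frac1{N-1}\sum_{i\ne j}Z_i^\top W_{ij}Z_j-\mathcal DW(y)\Bigr\|_{L^2}
\le C\max_{i\ne j}\bigl\{\|\Delta_{ij}\|_{(2)}+\|\Delta_{ij}\theta\|_{(2)}+\|\theta^\top\Delta_{ij}\theta\|_{(2)}\bigr\}+\frac{C\|W\|_{(2)}}{\sqrt N}.
$$

*Proof.* The LPO sum is $\mathcal D_z$ applied to the field with off-diagonal blocks $W_{ij}/(N-1)$ and zero diagonal blocks. Indeed, the derivatives in $Z_i$ and $Z_j$ annihilate $W_{ij}$.

On functions of $y$, the operator $N^{-1/2}\sum_i(Z_{ik}-\partial/\partial Z_{ik})$ acts as $y_k-\partial/\partial y_k$. Hence $\mathcal DW(y)$ is $\mathcal D_z$ applied to the field whose blocks all equal $W/N$.

The difference of the two fields is $F+M\otimes W$. Here $F$ has off-diagonal blocks $\Delta_{ij}/(N-1)$ and zero diagonal blocks. The matrix $M$ has diagonal entries $-1/N$ and off-diagonal entries $1/\{N(N-1)\}$.

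The rows of $M$ sum to zero, so $(M\otimes W)z_0=0$. Also $|M|^2=1/(N-1)$. By (A.1), this part contributes the last term of the bound.

For $F$, we have $\mathbb E|\nabla^lF|^2\le2\max\mathbb E|\nabla^l\Delta_{ij}|^2$. The $i$th block of $Fz_0$ is $N^{-1/2}$ times the average of $\Delta_{ij}\theta$ over $j\ne i$. The scalar $z_0^\top Fz_0$ is the average of $\theta^\top\Delta_{ij}\theta$ over pairs. A second application of (A.1) completes the proof. ∎

### A.3 Proof of Theorem 3.1

Write $f=\mathcal O(a)$ if, for every $s\ge2$, we have $\|f\|_{(s)}\le C_sa$ for all $N\ge N_s$. The constants may depend on $s$, $K$ and the cutoff chosen below, but not on the dimension or the signal. We use three rules.

1. Orders multiply under scalar, tensor and inner products, by the Leibniz rule and Hölder's inequality.
2. If $f_k=\mathcal O(a_k)$ uniformly in $k$, the vector $(f_k)$ is $\mathcal O\{(\sum a_k^2)^{1/2}\}$, by Minkowski's inequality. If the $f_k$ are scalars depending on disjoint sets of variables, $\sum(f_k-\mathbb Ef_k)$ has the same order. This uses the Marcinkiewicz–Zygmund inequality for the sum and orthogonality for its derivatives.
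3. Let $\chi$ be smooth and bounded with bounded derivatives. If $f=\mathcal O(1)$ and $\tilde f-f=\mathcal O(a)$ with $a\le1$, then $\chi(f)=\mathcal O(1)$ and $\chi(\tilde f)-\chi(f)=\mathcal O(a)$. To see this, write the difference as $(\tilde f-f)\int_0^1\chi'\{f+s(\tilde f-f)\}\,ds$.

*Step 1: one coordinate.* Fix $i\ne j$ and put $y_{ij}=y-(Z_i+Z_j)/\sqrt N$. The $k$th diagonal entry $D_k$ of $D_{ij}$ is $\nu^{-1}$ times the squared norm of a rank-$\nu$ projection of $z$, where $\nu=N-3$. Thus
$$
D_k\sim\chi_\nu^2/\nu,\qquad|\nabla D_k|=2\sqrt{D_k/\nu},\qquad|\nabla^2D_k|=2/\sqrt\nu .
$$
Each fixed inverse moment of $D_k$ is bounded for large $N$. It follows that $D_k^{-1}=\mathcal O(1)$ and $D_k^{-1}-1=\mathcal O(N^{-1/2})$.

All functions used below are smooth off the subspaces $\{D_k=0\}$, which have codimension $\nu\ge2$. Their square-integrable classical derivatives are therefore weak derivatives.

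Since $y_k=\mathcal O(1+|\theta_k|)$ and $y_k-y_{ij,k}=\mathcal O\{N^{-1/2}(1+|\theta_k|)\}$, we obtain
$$
e_k:=\frac{y_{ij,k}}{D_k}-y_k=\mathcal O\{N^{-1/2}(1+|\theta_k|)\},\qquad
\mathbb Ee_k=\frac{6\theta_k}{N(N-5)} .
$$
The expectation uses the independence of $y_{ij,k}$ and $D_k$.

*Step 2: all coordinates.* Put
$$
x=\frac y{\sqrt q},\qquad x_{ij}=\frac{D_{ij}^{-1}y_{ij}}{\sqrt q},\qquad n=\|x\|^2,\qquad n_{ij}=\frac{x_{ij}^\top y_{ij}}{\sqrt q}.
$$
The mean-axis weight is $V_{ij}=x_{ij}x_{ij}^\top/n_{ij}$. The signal bound gives
$$
\frac1q\sum_k(1+|\theta_k|)^2\le2+2K,\qquad \frac1q\sum_k\theta_k^2(1+|\theta_k|)^2\le2K+2K^2 .
$$
Also $\mathbb E\theta^\top x\le K$ and $0\le\mathbb E\theta^\top(x_{ij}-x)\le6K/\{N(N-5)\}$. Rules 1 and 2 now yield
$$
x,\ \theta^\top x,\ n=\mathcal O(1),\qquad
x_{ij}-x,\ \ \theta^\top(x_{ij}-x),\ \ n_{ij}-n=\mathcal O(N^{-1/2}).
\tag{A.2}
$$

*Step 3: localization.* Fix $0<\rho<1/e$. Choose $\chi$ as in rule 3 with $\chi(s)=1/s$ for $s\ge\rho/2$, and set
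$$
W_{ij}=\chi(n_{ij})x_{ij}x_{ij}^\top,\qquad W=\chi(n)xx^\top .
$$
Each of $W$, $W\theta$ and $\theta^\top W\theta$ is a product of $\chi(n)$ and two factors chosen from $x$ and $\theta^\top x$. By (A.2) and the three rules, $W=\mathcal O(1)$ and all three differences in Lemma A.1 are $\mathcal O(N^{-1/2})$. The bound in that lemma is therefore $O(N^{-1/2})$.

Suppose that $n\ge\rho$ and $\max|n_{ij}-n|\le\rho/2$. Then the LPO sum in the lemma equals $A$, and $\mathcal DW(y)=f_q(R)$. Sixth moments and a union bound show that the second condition fails with probability $O(N^2N^{-3})$. The Chernoff bound gives
$$
\Pr(n<\rho)\le\Pr(\chi_q^2<\rho q)\le(e\rho)^{q/2}\le(e\rho)^{1/2}.
$$
Choose $\rho$ small and apply Markov's inequality. This proves the assertion for $A$.

*Step 4: the baseline.* Apply Lemma A.1 with $W_{ij}=D_{ij}^{-1}/\sqrt p$ and $W=I_p/\sqrt p$, for which $\mathcal DW(y)=(\|y\|^2-p)/\sqrt p$. The three differences have orders $N^{-1/2}$, $\|\theta\|/\sqrt{Np}$ and $\|\theta\|^2/\sqrt{Np}$. Each is $O(N^{-1/2})$. ∎

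### A.4 Proof of Corollary 3.2

Take any sequence of designs with $N\to\infty$, and divide both statistics by $b\sqrt p+\eta$. By Theorem 3.1 their difference tends to zero in probability, under both the null and the alternative.

Pass to a subsequence on which each of $q$ and $p-q$ is constant or tends to infinity. We may also assume that $q/p$, $\Lambda/\sqrt q$, $\|\theta\|^2/\sqrt p$ and $w=b\sqrt p/(b\sqrt p+\eta)$ converge. The independent variables
$$
\zeta_1=(R-q)/\sqrt q,\qquad \zeta_2=(\|y\|^2-R-p+q)/\sqrt p
$$
then converge in law. Both limits have interval support, and the first has a density. The normalized $T_\infty$ is
$$
w(\sqrt{q/p}\,\zeta_1+\zeta_2)+(1-w)f_q(R).
$$
By (3.1), $f_q(R)=\zeta_1^2-2+o_P(1)$ when $q\to\infty$.

If $\lim w<1$, the limit is a nonconstant analytic function of $\zeta_1$ given $\zeta_2$. If $\lim w=1$, it is the limit of $(\|y\|^2-p)/\sqrt p$. In either case its law is continuous and has interval support.

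The null quantiles of the two statistics therefore have the same limit, and limiting ties with the references have probability zero. Both powers converge to the same value. The original sequence was arbitrary, so the convergence is uniform. ∎

## Appendix B. Proofs for power and efficiency

### B.1 Proof of Theorem 4.1

Put $R_\perp=\|y\|^2-R$, which is independent of $R$. Up to an additive constant,
$$
T_\infty=(b+\eta)R+\eta m_q/R+bR_\perp .
$$

(a) Given $R_\perp$, the acceptance set for $R$ is empty or a compact subinterval of $(0,\infty)$. Its endpoints solve a quadratic equation and have product $\eta m_q/(b+\eta)$. Since $\alpha<1$, the interval has positive length with positive probability.

Replace it by the interval starting at zero that has the same $\chi_q^2$ probability. The conditional rejection probability is unchanged when $\Lambda=0$. When $\Lambda>0$, the likelihood ratio of $\chi_q^2(\Lambda)$ to $\chi_q^2$ is strictly increasing. The conditional power therefore increases strictly whenever the original interval has positive length. Average over $R_\perp$.

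(b) As $r\downarrow0$, $\Pr_\theta(R<r)\sim e^{-\Lambda/2}c_qr^{q/2}$. The variable $T_\infty-\eta m_q/R$ has exponential tails, so its absolute value exceeds $\sqrt t$ with probability $o(t^{-q/2})$. Consequently
$$
\Pr_\theta(T_\infty>t)\sim e^{-\Lambda/2}c_q(\eta m_q/t)^{q/2}\qquad(t\to\infty).
\tag{B.1}
$$
Divide by the same relation at $\theta=0$.

(c) By (B.1), the critical value is asymptotic to $(b+\eta)\Lambda_\alpha$. As $\Lambda\to\infty$, $T_\infty/\Lambda\to b+\eta$ in probability.

(d) We have $(R-q)/\sqrt{2q}\Rightarrow X$. By (3.1),
$$
T_\infty/\eta\Rightarrow\sqrt2\,\beta X+2(X^2-1)=2(X+\beta/\sqrt8)^2-2-\beta^2/4 .
$$
This law is continuous and has interval support, so the powers converge. ∎

### B.2 Proof of Theorem 4.2

For $i\ne j$ and $k\in J$, put
$$
U_{ij,k}=\frac{Z_{ik}\,h(t_{ij,k})}{\sqrt{(D_{ij})_{kk}}},\qquad
X_{ij}=\frac1{\sqrt q}\sum_kU_{ij,k},\qquad n_{ij}=\frac1q\sum_kh(t_{ij,k})^2 .
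$$
When all $n_{ij}$ are positive,
$$
A=\frac1{N-1}\sum_{i\ne j}\frac{X_{ij}X_{ji}}{n_{ij}} .
$$
The vectors $U_k=(U_{ij,k})_{i\ne j}$ are independent across $k$. Since $N-3\ge5$, both $U_k$ and $h(t_{ij,k})$ have moments of order $9/4$ that are bounded for $|\theta_k|\le1$. Their second moments are continuous in $\theta_k$. Hence $n_{ij}\to n_0=\mathbb E_0h(t_{ij,k})^2>0$ in probability.

The variable $U_{ij,k}$ has null mean zero and is unchanged when the data in coordinate $k$ change sign. Therefore
$$
\mathbb E_{\theta}U_{ij,k}=e^{-\theta_k^2/2}\,\mathbb E_0\{U_{ij,k}\cosh(\theta_ky_k)\}=\tfrac12\xi\theta_k^2+O(\theta_k^4),
$$
where $\xi=\operatorname{Cov}_0(U_{ij,k},y_k^2)$. Expanding $y_k^2$ gives
$$
\xi=\frac{2\sqrt{N-2}}N\,\mathbb E_0\{t_{ij,k}h(t_{ij,k})\}>0 .
$$
Lyapunov's theorem now yields $(X_{ij})\Rightarrow X\sim N(\mu\xi\mathbf 1/\sqrt2,\Omega)$, with $\Omega=\operatorname{Cov}_0(U_k)$.

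Permutations of the observations act transitively on ordered pairs, so all rows of $\Omega$ have the same sum. The average $\bar X$ of the limiting entries is thus independent of $X-\bar X\mathbf 1$, and the law of the latter does not involve $\mu$. In terms of these limiting entries,
$$
n_0A\Rightarrow N\bar X^2+\frac1{N-1}\sum_{i\ne j}(X_{ij}-\bar X)(X_{ji}-\bar X).
\tag{B.2}
$$

Let $\bar U_k$ be the average of the entries of $U_k$. Then $\operatorname{Var}\bar X=\operatorname{Var}_0\bar U_k\ge\xi^2/2$, by Cauchy–Schwarz and $\operatorname{Var}_0y_k^2=2$. The standardized mean of $\bar X$ therefore lies in $[0,\mu]$.

The law in (B.2) is continuous and has interval support, so the power converges under either calibration. The limiting test has size at most $\alpha$. It depends only on $|\bar X|$ and on independent variables whose laws are free of $\mu$. By the Neyman–Pearson lemma for $|\bar X|$, its power is at most that of the two-sided normal test. That power increases with the standardized mean, which proves the bound.

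For the comparison following the theorem, apply the same central limit argument to the bounded summands $Ny_k^2/\sum_iZ_{ik}^2$. Their null variance and their null covariance with $y_k^2$ both equal $2(N-1)/(N+2)$. ∎

### B.3 Proof of Theorem 4.3

Put $S=\sum_iZ_{i,J}$. For independent $Z,Z'\sim N_q(0,I_q)$, define
$$
\psi(s)=\mathbb E\{Z^\top\Pi(s-Z-Z')Z'\}.
$$
This function is continuous by dominated convergence.

*Step 1: evaluation of $\psi$.* The vectors $G=Z+Z'$ and $Z-Z'$ are independent $N_q(0,2I_q)$ vectors. By polarization,
$$
\psi(s)=\tfrac14\mathbb E\{G^\top\Pi(s-G)G\}-\tfrac12,\qquad\text{so}\qquad\psi(0)=(g-1)/2 .
$$

For the mean axis, $G$ and $s$ have the same component orthogonal to $s-G$. Thus $G^\top\Pi(s-G)G=\|G\|^2-\|s\|^2\sin^2\omega$, where $\omega$ is the angle between $s$ and $s-G$.

Put $\lambda=\|s\|^2/4$ and $Q\sim\operatorname{Poisson}(\lambda)$. In the Poisson representation of the noncentral chi-square law, $\sin^2\omega$ is conditionally $\operatorname{Beta}\{(q-1)/2,\,Q+1/2\}$. Hence
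$$
\tfrac14\|s\|^2\,\mathbb E\sin^2\omega=(q-1)\,\mathbb E\frac\lambda{2Q+q}=(q-1)\,\mathbb E\frac Q{2Q+q-2}.
$$
This gives $\psi(s)=\Psi(\|s\|^2/4)$.

*Step 2: a deterministic limit.* Consider any arrays $(z_1,\dots,z_N)$, with $N\to\infty$, whose empirical laws converge to $N_p(0,I_p)$ weakly and in second moment. Uniform integrability gives $\max_i\|z_i\|^2/N\to0$. Therefore $D_{ij}\to I_p$ uniformly over pairs.

Choose an ordered pair $(i,j)$ uniformly. Then $(z_i,z_j)$ converges in law to two independent standard normal vectors, and $\|z_i\|\|z_j\|$ is bounded in $L^2$. It follows that $B/N\to0$. Moreover, $A/N$ is the expectation over this pair of
$$
z_i^\top D_{ij}^{-1/2}\,\Pi\{D_{ij}^{-1/2}(S-z_i-z_j)\}\,D_{ij}^{-1/2}z_j ,
$$
with all vectors and matrices restricted to $J$.

If $S\to s$, the limiting argument of $\Pi$ has a density. The continuous mapping theorem and uniform integrability then give $A/N\to\psi(s)$.

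For the mean axis, suppose instead that $\|S\|\to\infty$. Along any subsequence with $S/\|S\|\to u_0$, we get $A/N\to\mathbb E\{(u_0^\top Z)(u_0^\top Z')\}=0$. In this case $\psi(S)\to0$ as well.

*Step 3: exponential control.* The convergence used in Step 2 is metrizable. Fix $\varepsilon>0$ and $\rho<\infty$. Arguing by contradiction with subsequences, we find a neighborhood of $N_p(0,I_p)$ with the following property. For all large $N$, any array with empirical law in that neighborhood and $\|S\|\le\rho$ satisfies $|T/N-\eta\psi(S)|\le\varepsilon$.

We may take this neighborhood to be defined by the averages of finitely many bounded continuous functions and of $\|z\|^2$. Chernoff's inequality then gives, for some $c>0$ and all large $N$,
$$
\Pr_0\{|T/N-\eta\psi(S)|>\varepsilon,\ \|S\|\le\rho\}\le e^{-cN}.
\tag{B.3}
$$
For the mean axis, the last case of Step 2 allows $\rho=\infty$.

Under the fixed alternative, the empirical law converges almost surely to $N_p(\delta,I_p)$ and $S/N\to\delta_J$. The argument of Step 2 gives $T/N\to\tau$ almost surely.

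*Step 4: null tails.* Under the null, $S\sim N_q(0,NI_q)$. For fixed $\rho$,
$$
\Pr_0(\|S\|\le\rho)\sim\frac{\{\rho^2/(2N)\}^{q/2}}{\Gamma(q/2+1)} .
\tag{B.4}
$$

For (a), choose $\varepsilon,\rho>0$ such that $\eta\psi(s)\ge\tau+2\varepsilon$ for $\|s\|\le\rho$. By (B.3) and (B.4), $\Pr_0\{T\ge N(\tau+\varepsilon)\}\ge c'N^{-q/2}$ for large $N$. The observed score is below $N(\tau+\varepsilon)$ with probability tending to one.

For (b), inequality (B.3) with $\rho=\infty$ gives
$$
\Pr_0\{\eta\psi(S)\ge t+\varepsilon\}-e^{-cN}\le\Pr_0(T\ge Nt)\le\Pr_0\{\eta\psi(S)\ge t-\varepsilon\}+e^{-cN}.
$$
Let $0<t<\eta(q-1)/2$. The set $\{\eta\psi\ge t\}$ is a ball of squared radius $4\Psi^{-1}(t/\eta)$. Using (B.4) and letting $\varepsilon\downarrow0$, we obtain
$$
N^{q/2}\Pr_0(T\ge Nt)\to\frac{\{2\Psi^{-1}(t/\eta)\}^{q/2}}{\Gamma(q/2+1)} .
$$
If $t>\eta(q-1)/2$, the upper bound reduces to $e^{-cN}$ for small $\varepsilon$. Both assertions follow from $T/N\to\tau$, monotonicity of the null tail and continuity of $\Psi^{-1}$. ∎

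### B.4 Proof of Theorem 4.4

We may assume $e_*>0$. Put $\ell=\log(r_2/r_1)$, and define $\phi$ by
$$
\phi(0)=\phi'(0)=0,\qquad\phi''(r)=\frac{1\{r_1\le r\le r_2\}}{\ell r}.
$$
Then $0\le\phi'\le1$, so both $\phi(r)$ and $r-\phi(r)$ are nondecreasing. For every $t$,
$$
\operatorname{Cov}_0\{1_{E_t},\phi(R)\}\le\operatorname{Cov}_0\{1_{E_t^*},\phi(R)\}\le\operatorname{Cov}_0(1_{E_t^*},R)\le\frac{\operatorname{Cov}_0(1_{E_t},R)}{e_*}.
$$
The first inequality is the Neyman–Pearson lemma. The second holds because nondecreasing functions of $R$ have nonnegative covariance. The third is the definition of $e_*$.

Integrate over $t$, using $A=\int(1_{E_t}-1\{t<0\})\,dt$. Fubini's theorem applies because $A$ is square integrable. We obtain
$$
e_*\operatorname{Cov}_0\{A,\phi(R)\}\le\operatorname{Cov}_0(A,R).
$$
Proposition 2.1 gives $\mathbb E_0A=0$ and
$$
\operatorname{Cov}_0(A,R)=2\,\mathbb E_0\operatorname{tr}\bar V,\qquad
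\operatorname{Cov}_0\{A,\phi(R)\}\ge\frac4\ell\,\kappa(r_1,r_2)\,\mathbb E_0\operatorname{tr}\bar V .
\tag{B.5}
$$
This proves (4.1).

For unit-trace weights, put $w=\{6\log(4/\kappa)/q\}^{1/2}$. If $w>1$, the second bound follows from $e_*\le1$. Otherwise the chi-square Chernoff bounds give
$$
\Pr_0\{|\log(R/q)|>w\}\le2e^{-qw^2/6}=\kappa/2 .
$$
Since $u^\top\bar Vu\le1$, we have $\kappa(qe^{-w},qe^{w})\ge\kappa/2$. Inequality (4.1) gives $e_*\le2w/\kappa$, and $2\sqrt6<5$. ∎

### B.5 Proof of Proposition 4.5

Restrict all vectors to $J$. For a function $a$ with values in $[0,1]$, use $V_{ij}=V(y_{ij})$, where $y_{ij}$ is as in Section A.3 and
$$
V(x)=\{1-a(r)\}\frac{I_q}q+a(r)\frac{xx^\top}r,\qquad r=\|x\|^2 .
$$
Wherever $a$ is smooth, direct differentiation gives $\mathcal DV=H(r)$, with
$$
H(r)=\frac{r-q}q+\frac{4(q-1)}q\left\{ra''+(q-r)a'+\frac{(r-q)^2-2q}{4r}\,a\right\}.
\tag{B.6}
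$$
If $V$ is smooth with bounded derivatives, Lemma A.1 shows that $A\to H(R)$ in $L^2$. In both constructions below, $u^\top\bar Vu\to1/q+(1-1/q)a(R)$ boundedly in probability.

(a) Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $[0,1]$. Put $\zeta=(r-q)/\sqrt q$ and $a(r)=c_0\chi(\zeta)/\sqrt q$. Then
$$
\sqrt q\,H=\zeta+\frac{4c_0(q-1)}q\left\{\Bigl(1+\frac\zeta{\sqrt q}\Bigr)\chi''-\zeta\chi'+\frac{\zeta^2-2}{4(1+\zeta/\sqrt q)}\,\chi\right\}.
$$
The expression in braces has a $\zeta$-derivative bounded uniformly in $q$. Thus $H$ is strictly increasing for a small absolute $c_0>0$. The quantity $\mathbb E_0\chi\{(R-q)/\sqrt q\}$ is positive for every $q$ and has a positive limit. This gives the lower bound on alignment.

For the converse, an increasing $L^2$ limit $H(R)$ satisfies $\operatorname{Cov}_0\{H(R),\phi(R)\}\le\operatorname{Cov}_0\{H(R),R\}$, with $\phi$ as in Section B.4. Pass to the limit in (B.5) and use $\log(1+q^{-1/2})\le q^{-1/2}$.

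(b) Take $a(r)=1\{r>r_0\}$, where $r_0=q+\sqrt{2q}$. Outside an arbitrarily thin shell around $r=r_0$, the field agrees with a smooth field having bounded derivatives. Also $\max\|y_{ij}-y_J\|\to0$ in probability, and $R$ has no atom at $r_0$. Hence $A\to H(R)$ in probability.

Here $H(r)=(r-q)/q$ below $r_0$ and $H(r)=f_q(r)$ above it. By (B.6), the two branches agree at $r_0$. Both are strictly increasing, because $r_0>\sqrt{m_q}$. Finally, $\lim\kappa\ge\Pr(\chi_q^2>q+\sqrt{2q})$, which is bounded away from zero uniformly in $q$. ∎
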